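# The Price of Ignorance in Opportunistic Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opportunistic manipulation problem of Dey, Misra, and Narahari, a coalition knows the other votes only as partial orders. It must elect its candidate in every extension in which it could have done so with full knowledge. This is often impossible. We ask how large a partially informed coalition must be to always match $\ell$ fully informed manipulators, and call this size the *price of ignorance*. For anonymous rules with $m\ge3$ candidates, in the unique winner model, we prove the following.

1. The price is at most $2\ell$ for Borda and exactly $2\ell$ for maximin, and the coalition needs no information to achieve this. It is $\Theta(m\ell)$ for Bucklin and infinite for Copeland when $m\ge5$. For every integer scoring rule we determine it to within an additive term smaller than $m$.
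2. Among neutral rules whose ties can be broken by a bounded number of votes, every Condorcet consistent rule has price at least $2\ell$. Every such rule that depends only on pairwise margins has price at least $(2-4/m)\ell$ when $m\ge74$.
3. For Borda and maximin and every fixed $\ell$, no polynomial time algorithm achieves the guarantee with $2\ell-1$ votes unless $\mathsf P=\mathsf{NP}$. This holds even if $\ell$ votes are promised to suffice and each vote has at most six undetermined pairs.

## 1 Introduction

Voting is a standard way for agents with different preferences to reach a joint decision, and every reasonable voting rule can be manipulated [Gib73, Sat75]. Bartholdi et al. [BTT89] proposed computational hardness as a protection. Most work on this proposal gives the manipulators complete knowledge of the other votes.

Dey, Misra, and Narahari [DMN16] give them only a partial order for each voter. An extension of these partial orders is *viable* if manipulators who knew it could elect their candidate $c$. An *opportunistic* manipulation is a single choice of votes that elects $c$ in all viable extensions. They show that deciding whether one exists is $\mathsf{coNP}$-hard for Borda, maximin, Copeland, Bucklin, and other rules.

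### 1.1 Motivation and Problem Formulation

The notion of [DMN16] compares an uninformed coalition with an informed coalition of the same size. A coalition that lacks information can also recruit. Consider Borda with candidates $c,a,b$. An informed manipulator ranks the stronger rival last, and so gains two points on that rival. An uninformed manipulator may not know which rival this is. However, the two votes $c\succ a\succ b$ and $c\succ b\succ a$ gain three points on both rivals, whatever the other votes are.

We therefore keep viability defined by $\ell$ informed manipulators, and ask how many votes an opportunistic manipulation needs. The worst case over all partial profiles is the price of ignorance $\pi_r(m,\ell)$ of the rule $r$. We ask what this price is for common rules, how small it can be in general, and whether an efficient algorithm can use the partial votes to pay less.

The last question is not answered by [DMN16]. The yes-instances of their reductions have no viable extension, so every vote is opportunistic there. We study the task of finding votes when a viable extension and an opportunistic manipulation are both known to exist.

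### 1.2 Related Work

Conitzer et al. [CWX11] study dominating manipulations under partial information. Lu et al. [LTPB12] study manipulators with a prior. They show that spreading the coalition's votes evenly over the rivals is optimal for $k$-approval under impartial culture. Our upper bounds use the same balanced votes.

With complete information, Zuckerman et al. [ZPR09] manipulate Borda in polynomial time with one extra manipulator, and maximin with twice the optimal number. The latter ratio was improved to $5/3$ in [ZLR11]. We show that neither the additive guarantee nor the ratio $5/3$ survives in the opportunistic setting unless $\mathsf P=\mathsf{NP}$.

The closest work in spirit is by Berker et al. [BCH+26], who ask how many copies of a truthful vote match the effect of a misreport. They too find an unbounded answer for coalitions under Copeland. Their additional votes are sincere and measure the value of lying. Ours are strategic and measure the value of information.

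Our bound for Condorcet consistent rules uses an argument in the style of the no-show paradoxes of Moulin [Mou88] and Pérez [Pér01]. It is a quantitative relative of the conflict between Condorcet consistency and Woodall's mono-sub-top axiom [Woo97]. We know of no earlier bound of this kind for all rules based on pairwise margins.

### 1.3 Our Contribution

Table 1 summarizes the bounds. The terms used in it are defined in Section 2.

- Our main result is that the factor two is essentially unavoidable for neutral, decisive, pairwise rules [Theorem 2]. When $m\ge\max\{74,4\ell\}$, each of them has price at least $2\ell$, so Borda and maximin are exactly optimal in this class. For $m\ge 74$ and $\ell$ a multiple of $m$, the best possible price is $(2-\Theta(1/m))\ell$.
- Maximin has the least price among neutral, decisive, Condorcet consistent rules, for all $m\ge3$ and all $\ell$ [Theorems 1 and 7].
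- Rules that are all $\mathsf{coNP}$-hard in [DMN16] have very different prices [Theorems 3, 4, and 7]. One extra manipulator suffices for $k$-approval when $m\ge k+\ell(k-1)$. For Copeland with $m\ge5$, no number depending only on $m$ and $\ell$ suffices.
- For Borda and maximin, $2\ell$ votes can be cast without reading the input. No polynomial time algorithm always saves one of them unless $\mathsf P=\mathsf{NP}$, even when $\ell$ votes are promised to suffice [Theorems 5 and 6].

| Voting rule | Price of ignorance $\pi_r(m,\ell)$ |
|---|---|
| Plurality | $\ell$ |
| $k$-approval | $\lceil \ell(m-1)/(m-k)\rceil$ |
| $k$-veto | $\lceil \ell(m-1)/k\rceil$ |
| Borda | between $2\ell(1-1/m)$ and $2\lceil\ell(1-1/m)\rceil$ |
| Integer scoring rule $\vec\alpha$ | in $[\rho\ell,\ \rho\ell+m-1)$, with $\rho$ as in Section 2.1 |
| Maximin | $2\ell$ |
| Bucklin | between $(m-1)\ell/3$ and $(m-1)\ell$ |
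| Copeland$^\alpha$, $m\ge5$ | $\infty$ |
| Neutral, decisive, Condorcet consistent | at least $2\ell$ |
| Neutral, decisive, pairwise | more than $\ell$; at least $2\ell m/(m+2)$ if $m\ge74$ |

*Table 1: Summary of results, for $m\ge3$ and $\ell\ge1$.*

**Organization of the paper.** Section 2 gives the definitions. We prove lower bounds on the price in Section 3 and hardness results in Section 4. Section 5 gives the manipulation strategies, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and Definitions

Let $\mathcal C$ be a set of $m\ge3$ candidates. A *vote* is a linear order on $\mathcal C$, and a *profile* is a finite multiset of votes, so all rules are anonymous. We write $R+Q$ for the union of two profiles. A rule maps each profile to a nonempty set of candidates, and $c$ *wins* if this set is $\{c\}$. The other candidates are the *rivals* of $c$. A *partial vote* is a partial order, and an *extension* of a partial profile completes each partial vote to a vote.

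The margin $D_R(x,y)$ is the number of votes of $R$ preferring $x$ to $y$, minus the number preferring $y$ to $x$. We use the following rules.

- **Scoring rules.** Position $i$ earns $\alpha_i$ points, and the highest total score is selected. We take integers $\alpha_1\ge\dots\ge\alpha_m=0$ with greatest common divisor $1$, and put
$$\bar\alpha=\frac{\alpha_2+\dots+\alpha_m}{m-1},\qquad \rho=\frac{\alpha_1}{\alpha_1-\bar\alpha}.$$
Borda has $\alpha_i=m-i$ and $\rho=2(1-1/m)$. The $k$-approval rule has $k<m$ ones and $\rho=(m-1)/(m-k)$. Plurality is $1$-approval and $k$-veto is $(m-k)$-approval. We write $\mathrm{gap}_Q(x)$ for the score of $c$ minus the score of $x$ in $Q$.
- **Maximin.** The candidates minimizing $\mathrm{loss}_R(x)=\max_{y\ne x}D_R(y,x)$ are selected.
- **Copeland$^\alpha$**, for $\alpha\in[0,1]$. A candidate gets $1$ point for each positive margin and $\alpha$ for each zero margin. The highest total is selected.
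- **Bucklin.** The *excess* of $x$ at level $i$ is the number of votes with $x$ in the top $i$ positions, minus the number of other votes. At the first level where some excess is positive, the largest excess is selected.

A rule is *neutral* if it commutes with renaming candidates, and *pairwise* if its outcome depends only on $D_R$. It is *Condorcet consistent* if a candidate with positive margins over all others always wins. It is *decisive* if there is a number $\kappa=\kappa(m)$ such that every profile acquires a winner after adding $\kappa$ suitable votes. A rule without ties is decisive with $\kappa=0$. Borda and maximin are decisive with $\kappa=2$: add two votes that put a selected candidate first and order the others in opposite ways.

**Lemma 1** ([McG53]). *Every antisymmetric matrix $X$ with even entries is the margin matrix of a profile of $\sum_{\{x,y\}}|X(x,y)|$ votes, which can be constructed in time polynomial in $m$ and this sum.*

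### 2.2 Problem Definitions

Let $\mathcal P$ be a partial profile, $c$ a candidate, and $\ell\ge1$.

**Definition 1 ($\ell$-Opportunistic Profile).** An extension $E$ of $\mathcal P$ is *viable* if $c$ wins $E+M$ for some profile $M$ of $\ell$ votes. A profile $Q$ of any size is *$\ell$-opportunistic* if $c$ wins $E+Q$ for every viable $E$.

**Definition 2 (Price of Ignorance).** $\pi_r(m,\ell)$ is the least $L$ such that, for every partial profile over $m$ candidates and every $c$, some $\ell$-opportunistic profile has at most $L$ votes. It is $\infty$ if there is no such $L$.

**Definition 3 ($(\ell,L)$-Opportunistic Search).** The input is a pair $(\mathcal P,c)$. It is promised to have a viable extension and an $\ell$-opportunistic profile of $\ell$ votes. The task is to output an $\ell$-opportunistic profile of at most $L$ votes.

### 2.3 Comparison with Opportunistic Manipulation

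The Opportunistic Manipulation problem of [DMN16] asks for an $\ell$-opportunistic profile of exactly $\ell$ votes. It therefore has no-instances whenever $\pi_r(m,\ell)>\ell$. A finite price also has a consequence for complete profiles.

**Lemma 2.** *Let $r$ be neutral and $L=\pi_r(m,\ell)<\infty$. For each $c$ and $n$ there is a profile $Q_{c,n}$ of at most $L$ votes with the following property. If $c$ wins a profile $R$ of $n+\ell$ votes, $M$ consists of any $\ell$ votes of $R$, and $\sigma$ is a permutation of $\mathcal C$ fixing $c$, then $c$ wins $R-M+\sigma Q_{c,n}$.*

*Proof.* Let $Q_{c,n}$ be $\ell$-opportunistic for $n$ empty partial votes. The profile $R-M$ is a viable extension, and by neutrality so is $\sigma^{-1}(R-M)$. Hence $c$ wins $\sigma^{-1}(R-M)+Q_{c,n}$. Now apply $\sigma$. ∎

## 3 Lower Bounds

### 3.1 Condorcet Consistent Rules

We begin by applying Lemma 2 repeatedly to a majority cycle.

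**Theorem 1.** *Every neutral, decisive, Condorcet consistent rule has $\pi_r(m,\ell)\ge2\ell$.*

*Proof.* Suppose the price is at most $2\ell-1$. Put $N=2\kappa+4$ and choose an even $t$ with
$$N(\ell-1)+\kappa<t<N\ell-\kappa .$$
By Lemma 1, take a profile in which three candidates form a cycle with margins $t$, and each of them beats every other candidate by $t$. Add $N\ell$ copies of every vote, which changes no margin. Then add $\kappa$ votes so that some candidate $c$ wins.

Choose an edge of the cycle that avoids $c$, say the one on which $y$ beats $x$. We have $D(x,y)\ge-t-\kappa$, and $D(x,v)\ge t-\kappa$ for all $v\ne x,y$.

Apply Lemma 2 $N$ times. Each time, remove $\ell$ votes that rank $x$ last, and choose $\sigma$ so that the added profile gives $x$ a nonnegative margin over $y$. Either the identity or the transposition of $x$ and $y$ does this. Each step raises $D(x,y)$ by at least $\ell$ and lowers every other $D(x,v)$ by at most $\ell-1$. At the end $x$ beats every candidate, yet $c$ still wins. This is a contradiction. ∎

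### 3.2 Pairwise Rules

Without Condorcet consistency, the only thing we know about the outcome at a given profile is what symmetry forces. We show that the dependence on margins alone nevertheless gives almost the same bound.

**Theorem 2.** *Every neutral, decisive, pairwise rule has $\pi_r(m,\ell)>\ell$. If $m\ge74$, then $\pi_r(m,\ell)\ge 2\ell m/(m+2)$.*

The proof has three steps. First, a small price makes the winning regions well separated. Second, the points where all $m$ regions meet yield a subspace of codimension at most $m-1$. Third, a rank argument bounds the separation that such a subspace permits.

Let $V$ be the space of real antisymmetric matrices indexed by $\mathcal C$, and identify a vote with its margin matrix. For disjoint $S,T\subseteq\mathcal C$, let $\delta_{S,T}$ have entries $1$ on $S\times T$, $-1$ on $T\times S$, and $0$ elsewhere. Put $e_c=\delta_{c,\mathcal C\setminus\{c\}}$.

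For pairwise disjoint, possibly empty, sets $S,T,S',T'$, the matrix $\delta_{S,T}+\delta_{S',T'}$ is the average of two votes. These are $S\succ T\succ S'\succ T'\succ\text{others}$ and $\text{others}\succ S'\succ T'\succ S\succ T$, with opposite orders inside each block. Reversing a vote negates it. So the convex hull of the votes is the unit ball of a norm $\|\cdot\|$ on $V$.

For $z\in\mathbb R^{\mathcal C}$, let $\nabla z$ be the matrix with entries $z_x-z_y$, and let $\operatorname{osc}z=\max z-\min z$. We have $\nabla z=\int\delta_{S_t,\mathcal C\setminus S_t}\,dt$ with $S_t=\{x:z_x>t\}$. Hence $\|\nabla z\|\le\operatorname{osc}z$. If $z$ is largest at $a$ and smallest at $b\ne a$, applying this to $z$ with those two coordinates exchanged gives
$$\|\nabla z-(\operatorname{osc}z)(e_a-e_b)\|\le\operatorname{osc}z. \tag{1}$$

**Lemma 3.** *Let $r$ be neutral, decisive, and pairwise, with $L=\pi_r(m,\ell)<\infty$. Then $L>0$, and there are nonempty closed sets $(W_c)_{c\in\mathcal C}$ covering $V$ and constants $\beta\ge2\ell/L$ and $K$ such that*
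$$\|D-D'+s(e_c-e_x)\|\ge\beta s-K \tag{2}$$
*for all $c\ne x$, $D\in W_c$, $D'\in W_x$, and $s\ge0$.*

*Proof.* The *parity* of a margin matrix is the common parity of its off-diagonal entries, which is that of the number of votes. Fix $c$. For each parity $p$, some profile $Q^p$ equals $Q_{c,n}$ for infinitely many $n$ with $n+\ell\equiv p$.

Suppose $c$ wins at a matrix $D$ of parity $p$, and let $M$ be any $\ell$ votes. Pad a profile for $D$ with $M$, the reverse of $M$, and further opposite pairs, until it has $n+\ell$ votes for one of these $n$. By Lemma 2, $c$ wins at $D-D_M+D_{\sigma Q^p}$ for every $\sigma$ fixing $c$. This matrix has parity $\varphi(p)\equiv p+|Q^p|-\ell$.

Fix $p$ with $\varphi(\varphi(p))=p$, and put $Q=Q^p+Q^{\varphi(p)}$. Then $|Q|$ is even and at most $2L$. Two steps subtract any $2\ell$ votes, add $\sigma Q$, and return to parity $p$. Perform these two steps once for each $\sigma$ fixing $c$. By symmetry, $\sum_\sigma D_{\sigma Q}=\theta e_c$ for an even integer $\theta$ with $|\theta|\le2L(m-1)!$.

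Put $h=2\ell(m-1)!$, and let $U_c$ be the set of matrices of parity $p$ at which $c$ wins. For every integer $N\ge0$ we have shown
$$D\in U_c\ \Longrightarrow\ D+N\theta e_c-(\text{any sum of }Nh\text{ votes})\in U_c. \tag{3}$$
By neutrality, (3) holds for all $c$ with the same $p$ and $\theta$.

We next note that, for some constant $K_1$, a matrix $X$ with even entries is a sum of exactly $n$ votes whenever $n\ge\|X\|+K_1$ is even. Indeed, write $X$ as a nonnegative combination of votes with total weight $\|X\|$, and round each weight down to an even integer. The remainder has bounded even entries, so Lemma 1 realizes it with a bounded even number of votes. Then pad with opposite pairs.

Let $D\in U_c$ and $D'\in U_x$ with $c\ne x$, and put $X=D-D'+N\theta(e_c-e_x)$. If $\|X\|+K_1\le2Nh$, then $X=Y-Y'$, where $Y$ and $Y'$ are sums of $Nh$ votes each. By (3), the matrix
$$D+N\theta e_c-Y=D'+N\theta e_x-Y'$$
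lies in both $U_c$ and $U_x$, which is impossible. Hence
$$\|D-D'+N\theta(e_c-e_x)\|>2Nh-K_1\qquad\text{for all }N\ge0. \tag{4}$$

By Lemma 1 and decisiveness, every point of $V$ is within some constant distance $K_2$ of $\bigcup_cU_c$. By neutrality, every $U_c$ is nonempty. So (4) forces $\theta\ne0$, and thus $L>0$. If $\theta<0$, replace each $U_c$ by $-U_c$, which turns $\theta$ into $|\theta|$ in (4).

Let $W_c$ be the closed $K_2$-neighborhood of $U_c$, and put $\beta=2h/|\theta|\ge2\ell/L$. Taking $N=\lfloor s/|\theta|\rfloor$ in (4) gives (2) for a suitable $K$. ∎

The next step uses two classical results. By the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, closed sets $A_x$ that cover a simplex have a common point if each $A_x$ misses the facet $z_x=0$ [KKM29]. By Rademacher's theorem, a Lipschitz map between finite-dimensional normed spaces is differentiable almost everywhere. Rescaling and then differentiating is a standard device in nonlinear functional analysis [BL00].

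**Lemma 4.** *Suppose nonempty closed sets covering $V$ satisfy (2) with $\beta>1$. Then there is a subspace $\mathcal N\subseteq V$ of codimension at most $m-1$ such that $\|X+e_c-e_x\|\ge\beta$ for all $X\in\mathcal N$ and $c\ne x$.*

*Proof.* Fix points $P_c\in W_c$. Given $D\in V$, consider the simplex $\{z\ge0:\sum_xz_x=T\}$ and its closed cover $A_x=\{z:D+\nabla z\in W_x\}$.

Suppose $z\in A_x$ and $z_x=0$. Let $z_c=s\ge T/m$ be the largest coordinate. Applying (2) to $P_c$ and $D+\nabla z$, and then using (1), gives
$$\beta s-K\le\|P_c-D\|+s.$$
This fails when $T$ is large. So the KKM lemma gives a point $z(D)$ such that $D+G(D)$ lies in every $W_c$, where $G(D)=\nabla z(D)$. Consequently, for all $D,D'$, all $c\ne x$, and all $s\ge0$,
$$\|D-D'+G(D)-G(D')+s(e_c-e_x)\|\ge\beta s-K. \tag{5}$$

Put $y=z(D)-z(D')$. In (5), take $s=\operatorname{osc}y$, with $y$ smallest at $c$ and largest at $x$. By (1), $(\beta-1)s\le\|D-D'\|+K$. Therefore
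$$\|G(D)-G(D')\|\le\frac{\|D-D'\|+K}{\beta-1}. \tag{6}$$

By (6), the maps $D\mapsto G(tD)/t$ are pointwise bounded for $t\ge1$. A diagonal argument gives a sequence $t\to\infty$ along which they converge at all rational points. By (6) again, they converge everywhere to a Lipschitz map $g$. This map satisfies (5) with $K=0$, and takes values in the $(m-1)$-dimensional space $\{\nabla z\}$.

Let $D'$ be a point where $g$ is differentiable, and let $\mathcal N$ be the kernel of the derivative there. For $X\in\mathcal N$, put $D=D'+sX$ in the inequality for $g$, divide by $s$, and let $s\to0$. ∎

The last step uses Khintchine's inequality with its best constant: $\mathbb E|\sum_i\varepsilon_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for independent uniform signs $\varepsilon_i$ [Sza76]. Random signs are a familiar tool for ranking tournaments [Spe71], and the closing trace argument is of a standard kind [Alo09].

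**Lemma 5.** *If a subspace $\mathcal N$ as in Lemma 4 exists, then $\beta<2$. If moreover $m\ge74$, then $\beta\le1+2/m$.*

*Proof.* Suppose that $\beta\ge2$, or that $m\ge74$ and $\beta>1+2/m$. Fix $c\ne x$. By the Hahn–Banach theorem, there is a linear functional $\lambda$ of norm at most $1$ that vanishes on $\mathcal N$ and has $\lambda(e_c-e_x)\ge\beta$. Write $\lambda_{uv}=\lambda(\delta_{u,v})$ and $|\lambda|_1=\sum_{\{u,v\}}|\lambda_{uv}|$. We claim that
$$|\lambda|_1<\tfrac m2\,\lambda_{cx}. \tag{7}$$

Let $O=\mathcal C\setminus\{c,x\}$, and put
$$w=e_c-e_x-\delta_{c,x}=\delta_{c,x}+\delta_{c,O}+\delta_{O,x},\qquad\eta=1-\lambda(w).$$
For any linear order $u$ on $O$, viewed as a matrix, $w+u$ is the vote $c\succ u\succ x$. The same holds for the reverse of $u$. So $|\lambda(u)|\le\eta$, and this bound extends to averages of linear orders on $O$. In particular $\eta\ge0$. Also
$$\lambda_{cx}=\lambda(e_c-e_x)-\lambda(w)\ge\beta-1+\eta>0. \tag{8}$$

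*Pairs meeting $\{c,x\}$.* Let $A=\{v\in O:\lambda_{cv}<0\}$. The votes $A\succ c\succ(O\setminus A)\succ x$ average to $w-2\delta_{c,A}+\delta_{A,O\setminus A}$. Evaluating $\lambda$ gives
$$(1-\eta)+2\sum_{v\in A}|\lambda_{cv}|-\eta\le1,$$
so $\sum_{v\in A}|\lambda_{cv}|\le\eta$. Symmetrically, the negative numbers among $\lambda_{vx}$, $v\in O$, have total absolute value at most $\eta$. These pairs therefore contribute at most $\lambda(w)+4\eta=1+3\eta$ to $|\lambda|_1$.

*Pairs inside $O$.* Let their contribution be $\omega$. Split $O$ into $S$ and $T$ with $|T|\le(m-2)/2$, so that the crossing pairs contribute at least $\omega/2$. For random signs on $T$, the Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E\sum_{s\in S}\Big|\sum_{t\in T}\varepsilon_t\lambda_{st}\Big|\ge\frac{\omega}{2\sqrt{m-2}}.$$
So there are signs on $S$ and $T$ with $\sum_{s,t}\varepsilon_s\varepsilon_t\lambda_{st}\ge\omega/(2\sqrt{m-2})$. Splitting $S$ and $T$ by sign, this sum equals
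$$\lambda(\delta_{S^+,T^+}+\delta_{S^-,T^-})+\lambda(\delta_{T^-,S^+}+\delta_{T^+,S^-}).$$
Each argument is an average of two linear orders on $O$, so the sum is at most $2\eta$. Hence $\omega\le4\sqrt{m-2}\,\eta$, and
$$|\lambda|_1\le1+(3+4\sqrt{m-2})\,\eta .$$

If $\beta\ge2$, then (8) and $\lambda_{cx}\le1$ force $\eta=0$ and $\lambda_{cx}=1$, and (7) follows. If $m\ge74$, then $3+4\sqrt{m-2}\le m/2$. So $\beta>1+2/m$ gives
$$|\lambda|_1\le1+\tfrac m2\eta<\tfrac m2(\beta-1+\eta),$$
and (7) follows from (8).

Now fix an orientation of each pair of candidates. Form the square matrix whose row $(c,x)$ lists the numbers $\lambda_{uv}/\lambda_{cx}$ for the functional chosen for $(c,x)$. Its diagonal entries are $1$, so its trace is $m(m-1)/2$. All the functionals vanish on $\mathcal N$, so it has at most $m-1$ nonzero eigenvalues, counted with multiplicity. By (7), each eigenvalue has modulus less than $m/2$. These three facts are contradictory. ∎

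*Proof of Theorem 2.* Let $L$ be the price, which we may assume is finite. Lemma 3 gives $L\ge2\ell/\beta$. If $\beta\le1$ we are done. Otherwise apply Lemmas 4 and 5. ∎

Neither neutrality nor decisiveness can be dropped from Theorems 1 and 2.

**Observation 1.** *There are pairwise, Condorcet consistent rules of price at most $\ell$ that are neutral but not decisive, and that are decisive but not neutral.*

*Proof.* For the first, select the Condorcet winner if there is one, and all candidates otherwise. Any $\ell$ votes with $c$ first are $\ell$-opportunistic.

For the second, number the candidates and elect the last one that beats all earlier ones. Cast $\ell$ votes with $c$ first and the others in numerical order. These votes maximize the margins of $c$, and minimize the margin of each later candidate over each of its predecessors. So they are $\ell$-opportunistic. ∎

### 3.3 Scoring Rules, Bucklin, and Copeland

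In the next two proofs we construct viable profiles that differ by renaming rivals. They have the same number of votes, so they all extend one profile of empty partial votes.

**Theorem 3.** *Every scoring rule has $\pi_r(m,\ell)\ge\rho\ell$.*

*Proof.* Fix a rival $x$. One vote can change the score difference between $x$ and $c$ by any of the amounts $\pm\alpha_i$. These generate $\mathbb Z$, so in some profile $x$ leads $c$ by exactly $\ell\alpha_1-1$.

Add copies of the set of all votes having $c$ and $x$ in the top two positions, until $c$ leads every other rival. This is possible because $(\alpha_1+\alpha_2)/2$ exceeds the average of $\alpha_3,\dots,\alpha_m$. The resulting profile is viable, through $\ell$ votes with $c$ first and $x$ last.

An $\ell$-opportunistic $Q$ must therefore have $\mathrm{gap}_Q(x)\ge\ell\alpha_1$ for every rival $x$. One vote contributes at most $(m-1)(\alpha_1-\bar\alpha)$ to the sum of these gaps. Hence $|Q|\ge\rho\ell$. ∎

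**Theorem 4.** *Bucklin has price at least $(m-1)\ell/3$. For $m\ge5$ and every $\alpha\in[0,1]$, Copeland$^\alpha$ has infinite price.*

*Proof.* Suppose the price is a finite number $L$.

*Bucklin.* Put $j=\lfloor(m-1)/2\rfloor$ and fix a rival $x$. Build a profile $F$ as follows. In half of its votes, the top $j$ positions hold $x$ and a $(j-1)$-subset of $\mathcal C\setminus\{x\}$. In the other half they hold a $j$-subset of $\mathcal C\setminus\{x\}$. Within each half, all subsets occur equally often. Whenever $c$ is not in the top $j$, it takes position $j+1$.

Each candidate other than $x$ is in the top $j$ of a fraction $\phi=(2j-1)/(2m-2)<1/2$ of the votes. Candidate $c$ is always in the top $j+1$, while each rival is there in a fraction at most $1/2+\phi<1$.

Take sufficiently many copies of $F$, in terms of $L$ and $\ell$, and $\ell$ votes with $x$ first. This profile is viable: after $\ell$ votes with $x$ last, $c$ wins at level $j+1$. No $L$ further votes give $c$ positive excess at level $j$. So an $\ell$-opportunistic $Q$ with $|Q|\le L$ must give every rival excess at most $-\ell$ at level $j$. One vote contributes at least $2(j-1)-(m-1)\ge-3$ to the sum of these excesses. Hence $3L\ge(m-1)\ell$.

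*Copeland.* Take candidates $c,z_1,z_2,a,b$, each beating all remaining candidates. Let $c$ beat $z_1,z_2,b$; let $a$ beat $c,b$; let $z_1$ beat $a,b$; let $b$ beat $z_2$; and let $z_2$ beat $a$. Make all these margins larger than $L+\ell$. Set $D(z_1,z_2)=1$ if $\alpha<1$, and $D(z_1,z_2)=0$ if $\alpha=1$. Choosing all margins with the same parity, we can realize them by Lemma 1 and at most one more vote.

Apart from the pair $\{z_1,z_2\}$, the scores of $c,z_1,z_2,a,b$ among these five are $3,2,1,2,1$. So adding a profile $Q$ of at most $L+\ell$ votes makes $c$ win exactly when $D_Q(z_2,z_1)>0$. In particular the profile is viable. The profile with $z_1$ and $z_2$ exchanged is also viable, and it requires $D_Q(z_1,z_2)>0$. No $Q$ satisfies both requirements. ∎

## 4 Hardness Results

We reduce from the $\mathsf{NP}$-complete problem Exact Cover by 3-Sets (X3C) [GJ79]. It asks whether a given family of 3-element subsets of a universe contains a partition of that universe.

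Fix $\ell$ and a constant $k\ge2$. A *switch* is a polynomial time construction of a pair $(\mathcal P,c)$ from X3C instances $I_1,\dots,I_k$ of equal universe size, with the following properties.

1. If $I_j$ is solvable, then $\mathcal P$ has a viable extension $E_j$.
2. If $I_j$ is the only solvable instance, then some profile of $\ell$ votes is $\ell$-opportunistic.
3. From any profile $Q$ of at most $2\ell-1$ votes, we can compute in polynomial time an index $j$ such that, if $I_j$ is solvable, $c$ does not win $E_j+Q$.

The next lemma uses the pruning argument known from P-selective and membership comparable sets [Sel79, Ogi95].

**Lemma 6.** *If a rule has a switch, then $(\ell,2\ell-1)$-Opportunistic Search on the outputs of the switch has no polynomial time algorithm unless $\mathsf P=\mathsf{NP}$.*

*Proof.* Given $k$ instances, run the algorithm on their switch, and stop it if it exceeds its time bound. If it returns a profile of at most $2\ell-1$ votes, compute $j$ by property 3. Otherwise put $j=1$.

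Then $I_j$ is not the only solvable instance. If it were, the promise would hold by properties 1 and 2, and the returned profile would elect $c$ in $E_j$. So we can discard one of any $k$ instances and still keep a solvable one, if there was one.

To solve X3C, keep a list of fewer than $k$ instances, starting with the input. In each round, branch in every listed instance on the set that covers its first element. In each branch, delete the elements of that set and all sets that meet it. Then discard instances until fewer than $k$ remain. Each round takes polynomial time and shrinks all universes by three. The input is solvable exactly when an instance with empty universe is reached. ∎

In both constructions, a partial vote is obtained from a *base vote* by leaving one candidate free to slide down past the next few candidates. Such votes go back to Xia and Conitzer [XC11]. The *base extension* uses the base votes.

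### 4.1 Maximin

For maximin, a switch on two instances suffices.

**Theorem 5.** *Fix $\ell\ge1$. Unless $\mathsf P=\mathsf{NP}$, $(\ell,2\ell-1)$-Opportunistic Search for maximin has no polynomial time algorithm, even when each vote has at most $4$ undetermined pairs.*

*Proof.* Let $I_1,I_2$ have disjoint universes $\mathcal U_1,\mathcal U_2$ of size $3q$. By adding disjoint triples, assume $q\ge\ell$. Put $\tau=2q$. The candidates are $\mathcal U_1\cup\mathcal U_2\cup\{c,d,d',z_1,z_2\}$. We introduce the following partial votes.

- For each set $S$ of $I_j$, one vote $z_j\succ S\succ d\succ\text{others}$, in which $z_j$ may slide past $S$ and $d$.
- $\tau$ votes $z_1\succ z_2\succ\text{others}$, in which the top pair is undetermined.

Using the reverses of the base votes and Lemma 1, add complete votes so that the base extension has
$$D(d,c)=\tau+2\ell-2,\qquad D(c,d')=D(d',d)=D(z_1,z_2)=\tau,\qquad D(z_j,u)=\tau+2\quad(u\in\mathcal U_j),$$
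and margin $0$ on all other pairs. In every extension, the margins are even, $\mathrm{loss}(c)=\tau+2\ell-2$, and $|D(z_1,z_2)|\le\tau$.

Adding $\ell$ votes changes each loss by at most $\ell$. So in a viable extension every rival has loss greater than $\tau-2$, and hence at least $\tau$. Conversely, suppose every rival has loss at least $\tau$, and the margins witnessing this all agree with one vote that has $c$ first. Then $\ell$ copies of that vote elect $c$. We use the votes
$$v_j:\quad c\succ d'\succ d\succ z_j\succ z_{3-j}\succ\text{others}.$$

*Property 1.* Given an exact cover for $I_j$, slide $z_j$ fully in the $q$ votes of the cover, and leave the other set votes as base votes. Rank $z_j$ above $z_{3-j}$ in all $\tau$ votes of the second kind. This extension $E_j$ has $D(d,z_j)=D(z_j,z_{3-j})=\tau$, and $\ell$ copies of $v_j$ elect $c$.

*Property 2.* Consider a viable extension. An element $u\in\mathcal U_i$ can have loss at least $\tau$ only through $z_i$, so $z_i$ slides past $u$ at most once. The sets in whose votes $z_i$ passes $d$ are therefore disjoint. Thus $D(d,z_i)\ge\tau$ requires an exact cover for $I_i$. The only other way for $z_i$ to have loss at least $\tau$ is $D(z_{3-i},z_i)=\tau$.

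If only $I_j$ is solvable, it follows that $D(z_j,z_{3-j})=\tau$, and then that $D(d,z_j)\ge\tau$. So $\ell$ copies of $v_j$ elect $c$.

*Property 3.* Choose $j$ with $D_Q(z_j,z_{3-j})\le0$. In $E_j+Q$, the loss of $c$ is at least
$$\Lambda=\tau+2\ell-2-|Q|\ge\tau-1.$$
The number $|Q|+D_Q(z_j,z_{3-j})$ is even and at most $2\ell-1$, so it is at most $2\ell-2$. Hence $z_j$ beats $z_{3-j}$ by at most $\Lambda$. Every other margin against $z_{3-j}$ is at most $|Q|\le\tau-1$. So $c$ does not win.

The theorem follows from Lemma 6. ∎

### 4.2 Borda

For Borda, the $k$ instances compete for the low positions of the manipulators' votes. Each instance must control many candidates while using few of its own. We first arrange this in a system of equations.

**Lemma 7.** *Given X3C instances $I_1,\dots,I_k$ of total size $n$ and a number $N=2^s$ with $s\ge1$, we can construct in polynomial time a system of $O(n+ks)$ equations with the following properties.*

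- *Each equation sets a sum of distinct variables equal to a constant that is at most $N$.*
- *Each variable ranges over the integers from $0$ to a bound that is at most $N$, and occurs in at most three equations.*
- *Variables $t_1,\dots,t_k$ have bound $N$ and occur in one equation each. Their values in solutions are exactly those with $t_j=N$ for one solvable $I_j$, and all other $t_i=0$.*

*Proof.* Use variables $y_{j,i}$ for $0\le i\le s$, and $a_{j,i},a'_{j,i}$ for $0\le i<s$, all with bound $2^i$. Use a $0/1$ variable $x_S$ for each set of each instance. The equations are $\sum_jy_{j,0}=1$, the equations
$$y_{j,i}+a_{j,i}=2^i,\qquad y_{j,i}+a'_{j,i}=2^i,\qquad y_{j,i+1}+a_{j,i}+a'_{j,i}=2^{i+1}\qquad(i<s),$$
and $a_{j,0}+\sum_{S\ni u}x_S=1$ for each element $u$ of $I_j$.

The displayed equations force $y_{j,i}=2^iy_{j,0}$. If $y_{j,0}=1$, the element equations ask for an exact cover of $I_j$. If $y_{j,0}=0$, they ask that its $x_S$ all vanish. Put $t_j=y_{j,s}$.

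Only $a_{j,0}$ can occur more than three times. Replace its occurrences by separate copies. Link consecutive copies $v,v'$ through a new $0/1$ variable $w$ and the equations $v+w=1$ and $w+v'=1$. ∎

**Theorem 6.** *Fix $\ell\ge1$. Unless $\mathsf P=\mathsf{NP}$, $(\ell,2\ell-1)$-Opportunistic Search for Borda has no polynomial time algorithm, even when each vote has at most $6$ undetermined pairs.*

*Proof.* Put $k=6\ell$. For a power of two $h$, let $N$ be the least power of two with $N\ge\ell kh^2$. Apply Lemma 7, obtaining equations $1,\dots,p$ with right-hand sides $b_1,\dots,b_p$. Since $p=O(n+k\log N)$, we can choose $h$ of polynomial size with $h\ge2p+4$.

The candidates are $c$, a dummy $d$, a set $\mathcal G=\{g_{-p},\dots,g_{p+1}\}$, and blocks $Z_1,\dots,Z_k$ of size $h$. Thus $m\le(k+1)h$. We introduce the following partial votes.

- A variable other than $t_1,\dots,t_k$, with bound $u$ and occurring in equations $i_1,\dots,i_a$, gets $u$ votes
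$$g_0\succ g_{i_1}\succ\dots\succ g_{i_a}\succ g_{-i_1}\succ\dots\succ g_{-i_a}\succ\text{others}.$$
Here $g_0$ may slide past the next $2a\le6$ candidates.
- The variable $t_j$, occurring in equation $i$, gets $N/h$ votes for each $z\in Z_j$, of the form
$$g_0\succ g_{p+1}\succ g_i\succ g_{-i}\succ z\succ\text{others}.$$
Here $g_0$ may slide past the next four candidates.

The score of $c$ is the same in all extensions. For a rival $x$, let $\mathrm{need}_E(x)=1-\mathrm{gap}_E(x)$. Then $c$ wins $E+Q$ exactly when $\mathrm{gap}_Q\ge\mathrm{need}_E$ for all rivals. Define the votes
$$v_j:\quad c\succ d\succ\bigcup_{i\ne j}Z_i\succ Z_j\succ g_{-p}\succ\dots\succ g_{p+1}.$$
For $x\in\mathcal G$, let $\Gamma(x)$ be the gap from $\ell$ copies of $v_j$, which does not depend on $j$. These copies give each member of $Z_j$ a gap of at least $H=\ell(k-1)h$. Define target gains on $\mathcal G$ by
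$$\Delta(g_{\pm i})=b_i\quad(1\le i\le p),\qquad\Delta(g_{p+1})=N,\qquad\Delta(g_0)=-2N-2\sum_ib_i.$$

We add complete votes so that, in the base extension,

- each $x\in\mathcal G$ has need $\Gamma(x)-\Delta(x)$;
- each member of each block has need $H-N/h\le0$;
- $d$ has need at most $1$.

To do so, first cancel the base votes with their reverses. Then use pairs of votes $x\succ d\succ\text{others}$ and $\text{others reversed}\succ x\succ d$, as in [DKNW11]. Relative to all other candidates, such a pair raises $x$ by one point and lowers $d$ by one. Polynomially many pairs suffice.

*Property 1.* Take a solution with $t_j=N$. For each variable, slide $g_0$ fully in as many of its votes as its value, and leave the others as base votes. The gains on $\mathcal G$ are exactly $\Delta$. In this extension $E_j$, the needs are $\Gamma$ on $\mathcal G$, $H$ on $Z_j$, and at most $1$ elsewhere. So $\ell$ copies of $v_j$ elect $c$.

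*Property 2.* Give $g_i$ the weight $\omega(g_i)=p+1+i$, and all other candidates weight $0$. Direct substitution gives $\sum_{x\in\mathcal G}\omega(x)\Delta(x)=0$.

When $g_0$ slides past $g_i$, the weighted sum of scores changes by $i$. When it slides past a block member, the sum changes by $-(p+1)$. In each partial vote the positive changes come first, and all the changes sum to zero. So the total change in a vote is zero if $g_0$ stays or slides fully, and positive otherwise.

Suppose $c$ wins $E+M$ with $|M|=\ell$. Summing over $\mathcal G$, we get
$$\sum\omega\,\Gamma\ \le\ \sum\omega\,\mathrm{need}_E\ \le\ \sum\omega\,\mathrm{gap}_M\ \le\ \sum\omega\,\Gamma.$$
The last step is the rearrangement inequality. The weights on $\mathcal G$ are positive and distinct, so a vote maximizes the weighted gap exactly when it starts with $c$ and ends with $g_{-p}\succ\dots\succ g_{p+1}$.

All three inequalities are therefore equalities. The first shows that no vote slides partially. The other two show that $\mathrm{need}_E=\mathrm{gap}_M=\Gamma$ on $\mathcal G$. In particular, $g_i$ gains exactly $b_i$ for $1\le i\le p$, so the numbers of fully slid votes solve the system.

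If only $I_j$ is solvable, then $t_j=N$ and all other $t_i$ vanish. The needs are again $\Gamma$ on $\mathcal G$, $H$ on $Z_j$, and at most $1$ elsewhere. So $\ell$ copies of $v_j$ elect $c$.

*Property 3.* The positive gaps in one vote sum to less than $m^2/2$. So the gaps that $Q$ gives to the $kh$ block members sum to less than
$$(2\ell-1)(k+1)^2h^2/2<\ell k(k-1)h^2=khH.$$
The strict inequality is equivalent to $2\ell(3k+1)<(k+1)^2$, which holds for $k=6\ell$. Hence some block $Z_j$ has a member with gap less than $H$, and $c$ does not win $E_j+Q$.

The theorem follows from Lemma 6. ∎

## 5 Polynomial Time Algorithms

The following strategies never read the partial votes. They depend only on $\mathcal C$, $c$, and $\ell$.

**Theorem 7.** *For every partial profile, an $\ell$-opportunistic profile can be constructed in time polynomial in $m$ and its size, with*

1. *fewer than $\rho\ell+m-1$ votes for any scoring rule;*
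2. *$\lceil\ell(m-1)/(m-k)\rceil$ votes for $k$-approval;*
3. *$2\lceil\ell(1-1/m)\rceil$ votes for Borda;*
4. *$2\ell$ votes for maximin;*
5. *$(m-1)\ell$ votes for Bucklin.*

*Proof.* All votes put $c$ first. A *cyclic block* consists of the $m-1$ cyclic shifts of an order on the rivals. A *mirror pair* consists of two opposite orders on the rivals.

*Scoring rules.* Any $\ell$ votes give each rival a gap of at most $\ell\alpha_1$, so it suffices to give every rival at least this gap. A cyclic block gives each rival the gap $(m-1)(\alpha_1-\bar\alpha)$, so $\lceil\rho\ell/(m-1)\rceil$ blocks suffice. For $k$-approval, distribute the $m-k$ disapprovals of each vote over the rivals in round-robin order. For Borda, a mirror pair gives each rival the gap $m$.

*Maximin.* If $E$ is viable, then $\mathrm{loss}_E(c)-\ell<\mathrm{loss}_E(x)+\ell$ for every rival $x$. Adding $\ell$ mirror pairs lowers the loss of $c$ by $2\ell$, and lowers no other loss.

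*Bucklin.* Let $Q$ consist of $\ell$ cyclic blocks. At level $i\ge1$, it gives $c$ the excess $(m-1)\ell$ and each rival the excess $(2i-m-1)\ell$.

Suppose $c$ wins $E+M$ at level $k$, where $|M|=\ell$. Then $k<m$, since all candidates tie at level $m$. If $k\ge2$, all excesses at level $k-1$ are nonpositive, and summing them gives $2(k-1)\le m$. So at level $k-1$, $Q$ gives each rival excess at most $-\ell$, which is no more than $M$ gives. Hence no rival has positive excess in $E+Q$ before level $k$.

At level $k$, $Q$ gives $c$ excess at least $\ell$, and an advantage of $2(m-k)\ell\ge2\ell$ over each rival. Both are at least what $M$ gives. So $c$ wins $E+Q$ at level $k$ or earlier. ∎

Together with Section 3, this establishes all entries of Table 1.

## 6 Conclusion

We measured the value of information to a manipulating coalition by the number of votes needed to replace it. Under Borda and maximin, doubling the coalition replaces all information. Unless $\mathsf P=\mathsf{NP}$, efficient algorithms cannot guarantee a smaller coalition, even when each vote has only a few undetermined pairs. The factor two is also essentially the best that a neutral, decisive, pairwise rule can offer when there are many candidates.

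Two questions remain. For $m\ge74$ and large $\ell$, the least price per informed manipulator among these rules lies between $2-4/(m+2)$ and the value $2-2/m$ attained by Borda. We do not know whether Borda is exactly optimal. We also do not know whether some neutral, decisive rule that always selects from the top cycle has price $O(\ell)$, uniformly in $m$.
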